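\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Sandboxing without a Clock]{Sandboxing without a Clock: The Exact Worst-Case Risk of Stationary Safety Advisors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Safe-visor architecture of Zhong, Zamani and Caccamo protects a stochastic system with a fallback policy that depends on time and expires at a horizon $H$. The horizon is chosen so that the optimal $H$-step probability of failure is at most $\rho$ from every safe state. We ask how much safety is lost when the fallback has no clock, and we determine the worst case exactly. Let $0<v\le\rho\le1$ and $\lambda>0$. Every finite Markov decision process with the above property has a deterministic stationary policy which, from all states whose optimal $H$-step risk is at most $v$, fails within $\lambda H$ steps with probability at most
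\[
\min_{z\ge 1-\rho}\Big(vz^{\lambda}+\rho\,\frac{z^{\lambda}-1}{z-1}\Big).
\]
No smaller bound holds for all such processes and horizons, even if the stationary policy may randomize. For $v=\rho$ and $\lambda=1$ the bound is $2\rho-\rho^2$. The policy comes with a time-invariant barrier certificate, which gives a supervisor that needs neither a clock nor a history. We also show that, for $\rho<1$, the original history-based supervisor has worst-case risk $2\rho-\rho^2$, and not $\rho$ as originally stated.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Learned and third-party controllers are often too complex to verify, so they are run inside a sandbox that can overrule them. For stochastic systems, Zhong, Zamani and Caccamo \cite{ZZC} proposed the Safe-visor architecture. A Supervisor examines each proposed input, and a Safety Advisor supplies a replacement when the input is rejected. The advisor is the optimal finite-horizon safety policy of a finite Markov decision process (MDP). Its horizon is not given in advance. The designer fixes a tolerance $\rho$, and $H$ is the longest horizon over which the optimal risk, i.e.\ the minimal probability of reaching the unsafe set, is at most $\rho$ from \emph{every} safe state.

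This advisor needs a clock. It stores one decision table for each of the $H$ time instants, it must know which instant has been reached, and it offers nothing after time $H$. The plant, on the other hand, is time-invariant, and a heater or a traffic light has no last time instant. It is therefore natural to ask what a single table can guarantee. The obvious attempt fails: reusing any one of the $H$ tables can raise the risk from $\rho$ to almost $1$ (Section~\ref{sec:lookahead}).

We answer the question exactly. Suppose that one stationary policy has to serve all states whose optimal $H$-step risk is at most $v$, where $0<v\le\rho$, and that it runs for $\lambda H$ steps. The smallest risk that can be guaranteed over all finite MDPs and horizons obeying the above rule is
\begin{equation}\label{eq:F}
F(v,\rho,\lambda):=\min_{z\ge1-\rho}\Big(vz^{\lambda}+\rho\,\frac{z^{\lambda}-1}{z-1}\Big).
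\end{equation}
The formula does not involve the number of states, and no mixing assumption is needed. It has three consequences.
\begin{enumerate}
\item We have $F(\rho,\rho,1)=2\rho-\rho^2$. Under the horizon rule of \cite{ZZC}, removing the clock costs less than a factor of two. The resulting guarantee holds in every window of $H$ steps and never expires.
\item The choice $\rho=1$ puts no restriction on the MDP. Then $F(v,1,1)=1$ for every $v>0$, so it is essential that the horizon rule covers all safe states. On a shorter horizon a guarantee survives: $F(v,1,\frac12)=2\sqrt v-v$, and for fixed $\lambda<1$ the exact order is $v^{1-\lambda}$ as $v\to0$.
\item The bound is attained through a time-invariant barrier certificate. In this worst-case sense, such certificates lose nothing beyond what is already lost by using a stationary policy.
\end{enumerate}
The construction is short. Most of the work lies in proving that no stationary policy, deterministic or randomized, does better.

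\subsection*{Related Work}
The Safe-visor architecture was extended to automata specifications in \cite{ZLC} and to stochastic games in \cite{ZCZC}, in both cases with time-dependent advisors. Shields based on a fixed look-ahead appear in \cite{JKJ,KRP}. Heck et al.\ \cite{HMA} show that locally acting probabilistic shields need not enforce a global threshold, and they study history-dependent and memoryless alternatives for unbounded reachability. A threshold can be enforced by keeping a risk budget in memory \cite{HBG}. Our question is specific to a finite horizon, since for unbounded safety in finite MDPs stationary policies are optimal.

The closest results on the power of stationary policies come from reinforcement learning. Li, Wang and Yang \cite{LWY} approximate time-varying policies by stationary ones up to a factor exponential in the number of states. Zhang, Ji and Du \cite{ZJD} obtain a constant factor for the expected number of visits to a state-input pair, starting from that state. These results concern a fraction of a maximal reward and do not control a small probability of failure. Ashkenazi-Golan et al.\ \cite{AFP} study stationary policies for reachability and safety in a fixed MDP as the horizon tends to infinity. Our bound holds at every horizon and uniformly over MDPs. To the best of our knowledge, the exact worst-case loss of stationary policies for finite-horizon safety has not been determined before.

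Certificates whose expected value grows at most affinely go back to Kushner \cite{Kus} and are widely used as sufficient conditions for safety \cite{JSZ,SDC}. Their relation to dynamic programming is examined in \cite{LL}, and time-varying certificates are proposed in \cite{MLL} as a tighter but larger alternative. Theorem~\ref{thm:cert} is a quantitative converse for time-invariant certificates, and Theorem~\ref{thm:main} shows that the resulting bound is optimal.

Two ideas in the proofs are borrowed. Taking a minimum of iterates to turn an $H$-step inequality into a one-step inequality is standard in nonlinear Perron--Frobenius theory; see \cite{GG}. Offering choices to a memoryless player in order to extract a total order is used by Ohlmann \cite{Ohl} for games on graphs. Here that idea has to be made quantitative and extended to randomized choices.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:design} gives the clock-free architecture and the optimality theorem. Section~\ref{sec:case} compares it with fixed look-ahead and with the original supervisor, and Section~\ref{sec:conclusion} concludes. The lower bound is proved in the appendix.

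\section{Problem Formulation}\label{sec:problem}

\subsection{Notations}
For integers $m\le n$ we write $\overline{m,n}=\{m,\dots,n\}$. Inequalities and minima of functions are pointwise. If $A:\mathbb R\to\mathbb R$ is an increasing affine bijection, $A^k$ denotes its $k$-th iterate, $k\in\mathbb Z$. For a given $\rho\in(0,1]$ we put
\[
\Psi_z(y,\lambda):=yz^\lambda+\rho\,\frac{z^\lambda-1}{z-1},\qquad z\ge0,\ \lambda>0,
\]
where the fraction equals $\lambda$ at $z=1$. Thus $F(v,\rho,\lambda)=\min_{z\ge1-\rho}\Psi_z(v,\lambda)$, and
\begin{equation}\label{eq:end}
F(v,\rho,\lambda)\le\Psi_{1-\rho}(v,\lambda)=1-(1-v)(1-\rho)^\lambda\le1 .
\end{equation}
The function $\Psi_z(v,\lambda)$ is jointly continuous in $(z,\lambda)$ and is at least $vz^\lambda$. Hence, for $v>0$, the minimum is attained and is continuous in $\lambda$.

\subsection{Model Description and Problem Formulation}
We work with a finite MDP $\mathfrak M=(X,U,T)$, such as the abstraction built in \cite{ZZC}. The state set is $X=X_s\cup\{\phi\}$, where $X_s$ consists of the safe states and the absorbing state $\phi$ represents the unsafe set. The input set is $U$, and $T(y|x,u)$ is the transition kernel. For $f:X\to\mathbb R$ let
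\[
T_uf(x):=\sum_{y\in X}T(y|x,u)f(y),\qquad \mathcal Bf(x):=\min_{u\in U}T_uf(x).
\]
For a policy $\mu$, let $V_n^\mu(x)$ be the probability of reaching $\phi$ from $x$ within $n$ steps. Its minimum over all policies is given by dynamic programming \cite{APLS}:
\[
V_{*,0}=1_{\{\phi\}},\qquad V_{*,n+1}=\mathcal BV_{*,n}.
\]
It is nondecreasing in $n$. At time $k$, the Safety Advisor of \cite{ZZC} applies an input minimizing $T_uV_{*,H-k-1}(x)$.

\begin{definition}\label{def:rule}
(Horizon rule) Let $\rho\in(0,1]$ and $H\ge1$. The pair $(\mathfrak M,H)$ satisfies the horizon rule with tolerance $\rho$ if $V_{*,H}(x)\le\rho$ for all $x\in X_s$.
\end{definition}

In \cite{ZZC}, $H$ is moreover the largest such horizon. Our upper bounds do not need this. When $\rho<1$, it can be arranged in each of our examples by adding a separate state that stays where it is with probability $(1-\rho)^{1/H}$ and otherwise moves to $\phi$.

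A \emph{stationary policy} draws its input from a distribution that depends only on the current state. It is \emph{deterministic} if it is a map $X_s\to U$.

\begin{definition}\label{def:price}
(Worst-case stationary risk) For $0<v\le\rho\le1$ and $\lambda>0$, let
\[
\mathsf R(v,\rho,\lambda):=\sup_{(\mathfrak M,H)}\ \inf_{\mu}\ \max_{x\in X_s:\ V_{*,H}(x)\le v}V^\mu_{\lfloor\lambda H\rfloor}(x).
\]
The supremum is over the pairs that satisfy the horizon rule with tolerance $\rho$, the infimum is over stationary policies, and an empty maximum is $0$.
\end{definition}

The policy may depend on the MDP and on all the parameters, but it has to serve all the indicated states at once. This is the situation of a Safety Advisor, since the state at which it takes over depends on the unverified controller. Our problem is to compute $\mathsf R$ and to build an architecture that attains it.

\section{Design of a Clock-free Safe-visor}\label{sec:design}
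Both components are derived from one function $h$ on the state set. In Sections~\ref{sec:advisor} and~\ref{sec:supervisor}, the pair $(\mathfrak M,H)$ satisfies the horizon rule with tolerance $\rho$.

\subsection{Safety Advisor}\label{sec:advisor}
Fix a design parameter $z>0$ with $z\ge1-\rho$, and let
\[
A(y):=ay+\frac{\rho}{1+a+\dots+a^{H-1}},\qquad a:=z^{1/H}.
\]
Then $A^n(y)=\Psi_z(y,n/H)$ for $n\ge1$, and in particular $A^H(y)=zy+\rho$. Since $A$ is increasing and $A^H(1)\ge1$, we have $A(1)\ge1$.

Define $f_0,\dots,f_H$ by $f_k(\phi)=1$ and
\begin{equation}\label{eq:f}
f_0(x)=\rho,\qquad f_{k+1}(x)=A^{-1}\big(\mathcal Bf_k(x)\big),\qquad x\in X_s,
\end{equation}
and let $h:=\min_{k\in\overline{1,H}}f_k$.

\begin{theorem}\label{thm:cert}
Under the horizon rule, $h(\phi)=1$, $0\le h\le V_{*,H}$, and
\begin{equation}\label{eq:drift}
\mathcal Bh(x)\le A(h(x))\qquad\text{for all }x\in X.
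\end{equation}
\end{theorem}

\begin{proof}
Let $r_k:=A^{H-k}(0)$, so that $\rho=r_0\ge r_1\ge\dots\ge r_H=0$. We claim that
\begin{equation}\label{eq:sandwich}
r_k\le f_k\le V_{*,k}+(1-V_{*,k})\,r_k,\qquad k\in\overline{0,H}.
\end{equation}
This is clear at $\phi$ and for $k=0$. If it holds for some $k<H$, then
\[
r_k\le\mathcal Bf_k\le V_{*,k+1}+(1-V_{*,k+1})\,r_k .
\]
Apply the increasing affine map $A^{-1}$ on $X_s$. Since $A^{-1}(r_k)=r_{k+1}$ and $A^{-1}(1)\le1$, we obtain \eqref{eq:sandwich} for $k+1$.

It follows that $0\le h\le f_H\le V_{*,H}$. The horizon rule gives $V_{*,H}\le f_0$, so $h\le f_k$ holds for $k=0$ as well. Therefore, for $x\in X_s$,
\[
\mathcal Bh(x)\le\min_{k\in\overline{0,H-1}}\mathcal Bf_k(x)=\min_{k\in\overline{0,H-1}}A(f_{k+1}(x))=A(h(x)).
\]
At $\phi$, inequality \eqref{eq:drift} reads $1\le A(1)$.
\end{proof}

The \emph{clock-free Safety Advisor} is the deterministic stationary policy
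\[
\mu_h(x)\in\mathop{\arg\min}_{u\in U}T_uh(x).
\]

\subsection{Supervisor}\label{sec:supervisor}
Once $h$ is available, the usual barrier test serves as the Supervisor.

\begin{definition}\label{def:sup}
(Clock-free Supervisor) At a state $x\in X_s$, the proposed input $u_{uc}$ is accepted if $T_{u_{uc}}h(x)\le A(h(x))$. Otherwise $\mu_h(x)$ is applied.
\end{definition}

\begin{theorem}\label{thm:safe}
Assume the horizon rule, and let any unverified controller, possibly randomized and history-dependent, run under the Clock-free Supervisor. For all $k\ge0$ and $n\ge1$, conditionally on any history ending in $x(k)=x\in X_s$, the probability of reaching $\phi$ by time $k+n$ is at most
\[
A^n(h(x))\le\Psi_z\big(V_{*,H}(x),\,n/H\big).
\]
The same bound holds for $\mu_h$ acting alone.
\end{theorem}

\begin{proof}
By Definition~\ref{def:sup} and \eqref{eq:drift}, every applied input satisfies $T_{u(t)}h(x(t))\le A(h(x(t)))$. As $A$ is affine and increasing, the conditional expectation of $h(x(k+n))$ is at most $A^n(h(x))$. Now use $1_{\{\phi\}}\le h\le V_{*,H}$ and the fact that $\phi$ is absorbing.
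\end{proof}

\begin{corollary}\label{cor:two}
In Theorem~\ref{thm:safe}, let $\rho<1$ and $z=1-\rho$. For every $n\in\overline{1,H}$, the conditional probability of staying safe during the next $n$ steps is at least $(1-\rho)(1-V_{*,n}(x))$. In particular, the conditional risk in every window of $H$ steps is at most $2\rho-\rho^2$.
\end{corollary}

\begin{proof}
Here $1-A(y)=a(1-y)$. By \eqref{eq:sandwich}, $1-h\ge1-f_n\ge a^{H-n}(1-V_{*,n})$. Hence $1-A^n(h(x))\ge a^H(1-V_{*,n}(x))$, and $a^H=1-\rho$.
\end{proof}

Thus a single table is within $\rho$ of optimal at every state and for every horizon up to $H$. The costs of the design are as follows.
\begin{enumerate}
\item Offline, computing $h$ and $\mu_h$ takes $H+1$ Bellman updates. Only the current $f_k$ and the running minimum are kept, so the storage besides $T$ is $O(|X|)$ entries instead of $O(H|X|)$.
\item Online, each decision takes one inner product of length $|X|$.
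\end{enumerate}
Finiteness of $X$ plays no role in the three proofs above. They apply unchanged to a Borel state space with a Borel kernel and finitely many inputs.

\subsection{Optimality}
The main result is that the best choice of $z$ cannot be improved on by any stationary design.

\begin{theorem}\label{thm:main}
For all $0<v\le\rho\le1$ and $\lambda>0$, we have $\mathsf R(v,\rho,\lambda)=F(v,\rho,\lambda)$. More precisely:
\begin{enumerate}
\item[(a)] If $(\mathfrak M,H)$ satisfies the horizon rule, there is a deterministic stationary policy $\mu$ with $V^\mu_{\lfloor\lambda H\rfloor}(x)\le F(v,\rho,\lambda)$ for all $x\in X_s$ with $V_{*,H}(x)\le v$.
\item[(b)] For every $\varepsilon>0$ and every sufficiently large $H$, there is a finite MDP with two inputs that satisfies the horizon rule and has the following property. For every stationary policy $\mu$, randomized or not, some $x\in X_s$ has
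\[
V_{*,H}(x)\le v\qquad\text{and}\qquad V^\mu_{\lfloor\lambda H\rfloor}(x)>F(v,\rho,\lambda)-\varepsilon.
\]
\end{enumerate}
\end{theorem}

The proof is given in the appendix. Part (b) also applies to every Safe-visor whose output distribution depends only on the current state and the proposed input. Indeed, together with a constant unverified controller, such an architecture is a stationary policy.

\begin{corollary}\label{cor:forms}
Let $0<v\le\rho\le1$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] If $\lambda\ge1$ or $v=\rho$, then $\mathsf R(v,\rho,\lambda)=1-(1-v)(1-\rho)^\lambda$.
\item[(b)] $\mathsf R(v,1,\frac12)=2\sqrt v-v$.
\item[(c)] For fixed $\rho$ and $\lambda<1$,
\[
\mathsf R(v,\rho,\lambda)\sim\frac{v^{1-\lambda}\rho^\lambda}{\lambda^\lambda(1-\lambda)^{1-\lambda}}\qquad\text{as }v\to0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $\beta\ge1$, the quotient $(z^\beta-1)/(z-1)$ is nondecreasing in $z$, by convexity of $z^\beta$. Also $\Psi_z(\rho,\lambda)=\rho(z^{\lambda+1}-1)/(z-1)$. So in both cases of (a) the minimum is at $z=1-\rho$.

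For (b), put $s=\sqrt z$ and minimize $vs+1/(1+s)$ over $s\ge0$.

For (c), the second term of $\Psi_z$ equals $(1+o(1))\rho z^{\lambda-1}$ as $z\to\infty$, and it is bounded away from $0$ for bounded $z$. Hence $F\to0$ and the minimizers tend to infinity as $v\to0$. It remains to minimize $vz^\lambda+\rho z^{\lambda-1}$, which gives the stated value at $z=(1-\lambda)\rho/(\lambda v)$.
\end{proof}

\section{Case Study}\label{sec:case}
We compare the design with two alternatives. The comparisons are analytical, and $0<\rho<1$ throughout. The symbol $o$ denotes an absorbing safe state.

\subsection{Fixed Look-ahead}\label{sec:lookahead}
A common way to avoid a clock is to act always as if $k$ steps remained. Consider an MDP with a state $y_k$ for each $k\in\overline{1,H}$. At $y_k$, the first input leads to $\phi$ with probability $\rho/2$ and otherwise stays at $y_k$. The second input starts an uncontrolled path whose $k$-th transition, counted from $y_k$, leads to $\phi$ with probability $\rho$ and otherwise to $o$. The earlier transitions of this path are deterministic and safe. The horizon rule holds.

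Since $V_{*,k-1}(y_k)=0$, the first input is the unique optimal one at $y_k$ when $k$ steps remain. Look-ahead $k$ therefore repeats it forever and has $H$-step risk $1-(1-\rho/2)^H$ from $y_k$. For large $H$, every look-ahead $k\le H$ thus fails with probability close to $1$ from some state. The advisor of Corollary~\ref{cor:two} has risk below $2\rho$ from all safe states.

\subsection{The History-based Supervisor}
Let $\Pi_k:=\prod_{t<k}\big(1-T(\phi|x(t),u(t))\big)$. The Supervisor of \cite[Definition~3.3]{ZZC} accepts $u_{uc}$ at time $k$ when
\begin{equation}\label{eq:hb}
\Pi_k\,\big(1-T_{u_{uc}}V_{*,H-k-1}(x(k))\big)\ge1-\rho,
\end{equation}
and otherwise applies the time-dependent advisor. Theorem~3.4 of \cite{ZZC} states that the resulting risk is at most $\rho$. Its proof uses \eqref{eq:hb} on all paths, but at a rejection even the advisory input may violate this inequality. The correct worst-case value is the following.

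\begin{proposition}\label{prop:hb}
The supremum of the $H$-step risk under the History-based Supervisor, over all pairs satisfying the horizon rule, all safe initial states and all unverified controllers, is $2\rho-\rho^2$.
\end{proposition}

\begin{proof}
An acceptance at time $k$ implies $\Pi_{k+1}\ge1-\rho$, and an advisory input has $T(\phi|x,u)\le\rho$. So we may define the process in which each transition is conditioned on avoiding $\phi$. If $\hat{\mathbb E}$ denotes its expectation, the probability of staying safe in the original process is $\hat{\mathbb E}[\Pi_H]$.

Let $\tau$ be the first $k<H$ with $\Pi_{k+1}<1-\rho$, or $H$ if there is none. The event $\{\tau=k\}$ is decided before the transition from $x(k)$. We have $\Pi_\tau\ge1-\rho$, and all inputs from time $\tau$ on are advisory. Hence
\[
\hat{\mathbb E}[\Pi_H]=\hat{\mathbb E}\big[\Pi_\tau\,(1-V_{*,H-\tau}(x(\tau)))\big]\ge(1-\rho)^2 .
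\]

For the converse, fix $\eta\in(0,\rho)$ and take safe states $s_0,s_1,s_2,o$. At $s_0$ and $s_1$, the first input leads to $o$. At $s_0$, the second input leads to $s_1$ with probability $(1-\rho)/(1-\eta)$ and otherwise to $\phi$. At $s_1$, the second input leads to $s_2$ with probability $\eta/\rho$ and otherwise stays at $s_1$. At $s_2$, both inputs lead to $\phi$ with probability $\rho$ and otherwise to $o$. The horizon rule holds for every $H$.

Start at $s_0$ and let the controller always propose the second input. It is accepted at $s_0$. At $s_1$ we have $\Pi_k=(1-\rho)/(1-\eta)$, and the second factor in \eqref{eq:hb} is at least $1-\eta$, so it is accepted there at all times. As $H\to\infty$, the state $s_2$ is reached before time $H$ with probability tending to $1$. The risk therefore tends to $1-(1-\rho)^2/(1-\eta)$. Now let $\eta\to0$.
\end{proof}

The clock-free architecture thus has the same worst-case $H$-step risk as the original one. We make no claim about their relative acceptance rates. For illustration, the temperature model of \cite{ZZC} has $2000$ safe abstract states, with reported values $\rho=1\%$ and $H=40$ (six hours). For that finite MDP, Corollary~\ref{cor:two} replaces $40$ tables by one and bounds the conditional risk of every six-hour window by $1.99\%$.

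\section{Conclusion and Future Work}\label{sec:conclusion}
We determined the exact worst-case finite-horizon risk of a stationary policy that serves all states below a given optimal risk. It is attained by a time-invariant barrier certificate, and under the horizon rule of the Safe-visor architecture it is $2\rho-\rho^2$ over $H$ steps. Three questions remain open: 1) the exact value when the policy may be tailored to a single initial state; 2) the value for advisors with a fixed number of memory states; 3) the size of the smallest nearly extremal MDPs, on which our compactness argument gives no bound.

\section{Appendix: Proof of Theorem \ref{thm:main}}

\subsection{Proof of Part (a)}
Let $z$ attain the minimum in \eqref{eq:F} and let $n=\lfloor\lambda H\rfloor$. If $n=0$ there is nothing to prove, and if $z=0$ then $F=1$. Otherwise Theorem~\ref{thm:safe} gives $V_n^{\mu_h}(x)\le\Psi_z(v,n/H)$ for the states in question. Moreover,
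\[
\Psi_z(v,\lambda)=v+\big(\rho+(z-1)v\big)\frac{z^\lambda-1}{z-1}
\]
is nondecreasing in $\lambda$, because $\rho+(z-1)v\ge\rho(1-v)\ge0$. This proves (a).

Part (b) is proved with the help of three lemmas. We first let the policy act on an infinite family of decision trees. Its choices there force a single exchange rate between risk and delay (Lemmas~\ref{lem:order} and~\ref{lem:levels}), and every such exchange rate costs at least $F$ (Lemma~\ref{lem:analytic}). Compactness then reduces the family to a finite MDP.

\subsection{Decision Trees}
Fix integers $p,q\ge1$. \emph{Terms} are the finite expressions built from the symbol $o$ by the following operations, where $\theta\in[0,1]$:
\begin{itemize}
\item the \emph{delay} $\mathsf Dx$ waits one unit of time and continues with $x$;
\item the \emph{hazard} $\mathsf K_\theta x$ fails with probability $\theta$ and otherwise continues with $x$;
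\item the \emph{lottery} $x\oplus_\theta y$ continues with $x$ with probability $\theta$ and otherwise with $y$;
\item the \emph{choice} $x\vee y$ lets the policy select $x$ or $y$.
\end{itemize}
For now, only delays take time. Let $W_j(x)$ be the minimal probability of failing after at most $j$ delays. Formally, $W_j=0$ for $j<0$, and for $j\ge0$,
\begin{gather*}
W_j(o)=0,\qquad W_j(\mathsf Dx)=W_{j-1}(x),\qquad W_j(\mathsf K_\theta x)=\theta+(1-\theta)W_j(x),\\
W_j(x\oplus_\theta y)=\theta W_j(x)+(1-\theta)W_j(y),\qquad W_j(x\vee y)=\min\{W_j(x),W_j(y)\}.
\end{gather*}
A \emph{rule} $\nu$ assigns a number in $[0,1]$ to each choice term. Its risks $R^\nu_j$ are defined by the same recursion, except that
\[
R_j^\nu(x\vee y)=\nu(x\vee y)\,R_j^\nu(x)+(1-\nu(x\vee y))\,R_j^\nu(y).
\]
Both $W_j$ and $R_j^\nu$ take values in $[0,1]$ and are nondecreasing in $j$.

A term is \emph{admissible} if $W_{q-1}\le\rho$ for the term and for all its subterms. For $\ell\in(0,\rho]$ and $i\in\overline{0,q}$, define
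\begin{align*}
\mathcal G(\ell)&:=\{x\text{ admissible}:W_{q-1}(x)\le\ell\},\\
\mathcal Q(i)&:=\{x\text{ admissible}:W_{q-1-i}(x)=0\}.
\end{align*}
Terms in $\mathcal G(\ell)$ allow a small risk over the whole horizon. Terms in $\mathcal Q(i)$ allow zero risk over a part of it. Both families are increasing and all their members contain $o$. Moreover $\mathcal Q(0)\subseteq\mathcal G(\ell)$, and $\mathcal Q(q)=\mathcal G(\rho)$ is the set of all admissible terms.

Fix a rule $\nu$, write $R_j=R_j^\nu$, and for $j\ge0$ put
\[
G_j(\ell):=\sup_{x\in\mathcal G(\ell)}R_j(x),\qquad Q_j(i):=\sup_{x\in\mathcal Q(i)}R_j(x).
\]
The function $G_j(\ell)$ is nondecreasing in $j$ and in $\ell$. Forming lotteries shows that it is concave in $\ell$. Being concave and nondecreasing, it is continuous on $(0,\rho]$, and we extend it continuously to $\ell=0$.

The term $\mathsf K_\ell o$ shows that $G_j(\ell)\ge\ell$. Applying $\mathsf K_\theta$ with $\theta=(\ell'-\ell)/(1-\ell)$ to the terms of $\mathcal G(\ell)$ gives
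\begin{equation}\label{eq:hazard}
G_j(\ell')\ge G_j(\ell)+\frac{\ell'-\ell}{1-\ell}\big(1-G_j(\ell)\big),\qquad 0\le\ell<\ell'\le\rho,
\end{equation}
where the case $\ell=0$ follows by continuity. Finally, $x\in\mathcal Q(i+1)$ implies $\mathsf Dx\in\mathcal Q(i)$, so
\begin{equation}\label{eq:delay}
Q_{j+1}(i)\ge Q_j(i+1),\qquad i\in\overline{0,q-1}.
\end{equation}

The first lemma says that the comparison between the two families does not depend on the deadline $j$. This is where the absence of a clock is used.

\begin{lemma}\label{lem:order}
Let $0<\ell<\ell'\le\rho$ and $i\in\overline{0,q}$. If $G_j(\ell)>Q_j(i)$ for some $j\ge0$, then $G_{j'}(\ell')\ge Q_{j'}(i)$ for every $j'\ge0$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$ and $b\in(0,\rho]$, let $R^{(s)}:=(1-s)R_j+sR_{j'}$ and
\[
f(s):=\sup_{\mathcal Q(i)}R^{(s)},\qquad g(s,b):=\sup_{\mathcal G(b)}R^{(s)}.
\]
These functions are convex and $1$-Lipschitz in $s$. If $x\in\mathcal Q(i)$ and $y\in\mathcal G(b)$, then $x\vee y$ belongs to both sets, and $R^{(s)}(x\vee y)\ge\min\{R^{(s)}(x),R^{(s)}(y)\}$. Consequently
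\begin{equation}\label{eq:minconvex}
\min\{f(s),g(s,b)\}=\sup_{\mathcal Q(i)\cap\mathcal G(b)}R^{(s)}\quad\text{is also convex in }s.
\end{equation}

Fix $s^*\in(0,1)$. Since $f(0)<g(0,\ell)\le1$, convexity gives $f\le1-\kappa$ on $[0,s^*]$, where $\kappa:=(1-s^*)(1-f(0))>0$. For an integer $M\ge2$, let $s_k:=ks^*/M$ and
\[
\Delta_k:=f(s_{k+1})-2f(s_k)+f(s_{k-1})\ge0,\qquad k\in\overline{1,M-1}.
\]
The sum of the $\Delta_k$ telescopes and is at most $2/M$. Put $\ell_1:=\ell$ and $\ell_{k+1}:=\ell_k+\Delta_k/\kappa$. Take $M$ so large that $\ell_M\le\ell'$ and $g(s_1,\ell)\ge f(s_1)$.

We show by induction that $g(s_k,\ell_k)\ge f(s_k)$ for $k\in\overline{1,M}$. Suppose that this holds for some $k<M$. With $b=\ell_k$, the convex function in \eqref{eq:minconvex} equals $f(s_k)$ at $s_k$ and is at most $f(s_{k-1})$ at $s_{k-1}$. Hence
\[
g(s_{k+1},\ell_k)\ge2f(s_k)-f(s_{k-1})=f(s_{k+1})-\Delta_k .
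\]
Let $\theta:=\Delta_k/\kappa\le1$. The operation $\mathsf K_\theta$ maps $\mathcal G(\ell_k)$ into $\mathcal G(\ell_{k+1})$. Therefore
\begin{align*}
g(s_{k+1},\ell_{k+1})&\ge\theta+(1-\theta)\big(f(s_{k+1})-\Delta_k\big)\\
&\ge f(s_{k+1})+\theta\kappa-\Delta_k=f(s_{k+1}),
\end{align*}
which completes the induction. Thus $g(s^*,\ell')\ge f(s^*)$. Letting $s^*\to1$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:levels}
There are numbers $0=m_0\le m_1\le\dots\le m_q=\rho$ such that
\begin{equation}\label{eq:chain}
G_{j+1}(m_i)\ge G_j(m_{i+1}),\qquad j\ge0,\ i\in\overline{0,q-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $m_0:=0$. For $i\in\overline{1,q}$, let $m_i$ be the supremum of those $\ell\in(0,\rho]$ for which $G_j(\ell)\le Q_j(i)$ for all $j$, and let $m_i:=0$ if there are none. These numbers are nondecreasing, and $m_q=\rho$.

We claim that $G_j(m_i)\ge Q_j(i)$ for all $i$ and $j$. If $i=0$ or $m_i=\rho$, this follows from the inclusions between the two families. Otherwise, apply Lemma~\ref{lem:order} with $m_i<\ell<\ell'$ and let $\ell'\downarrow m_i$.

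If $m_{i+1}>0$, continuity gives $Q_j(i+1)\ge G_j(m_{i+1})$. Together with the claim and \eqref{eq:delay}, this yields
\[
G_{j+1}(m_i)\ge Q_{j+1}(i)\ge Q_j(i+1)\ge G_j(m_{i+1}).
\]
If $m_{i+1}=0$, then $m_i=0$ and \eqref{eq:chain} is monotonicity in $j$.
\end{proof}

\subsection{The Lower Bound for Decision Trees}

\begin{lemma}\label{lem:analytic}
For every rule $\nu$ and every $v\in(0,\rho]$, we have $G_p(v)\ge F(v,\rho,p/q)$.
\end{lemma}

\begin{proof}
\emph{Case $p\ge q$.} If $\rho=1$, then \eqref{eq:chain} gives $G_p(v)\ge G_p(m_0)\ge G_{p-q}(1)=1$. So let $\rho<1$, and put
\[
Z_j(\ell):=\frac{1-G_j(\ell)}{1-\ell}\in[0,1],\qquad \beta_i:=\frac{1-m_{i+1}}{1-m_i}.
\]
By \eqref{eq:hazard}, $Z_j$ is nonincreasing. With \eqref{eq:chain} this gives
\[
Z_{j+1}(m_i)\le\beta_iZ_j(m_{i+1})\le\beta_iZ_j(m_i).
\]
The product of $\beta_0,\dots,\beta_{q-1}$ is $1-\rho$, so some index $i^*$ has $\beta_{i^*}\le(1-\rho)^{1/q}$. Starting from $Z_p(m_0)$, advance to $m_{i^*}$, use $Z_{j+1}(m_{i^*})\le\beta_{i^*}Z_j(m_{i^*})$ exactly $p-q$ times, and then advance to $m_q$. We obtain
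\[
Z_p(v)\le Z_p(m_0)\le(1-\rho)\,\beta_{i^*}^{\,p-q}\le(1-\rho)^{p/q}.
\]
The assertion now follows from \eqref{eq:end}.

\emph{Case $p<q$.} We may assume that $G_p(v)<1$, and hence that $v<1$. Let $b$ be the left derivative of $G_p$ at $v$. It is finite because $v>0$, and \eqref{eq:hazard} gives
\begin{equation}\label{eq:slope}
b\ge\frac{1-G_p(v)}{1-v}>0 .
\end{equation}
By concavity, $L(\ell):=G_p(v)+b(\ell-v)$ satisfies $G_p\le L$ on $[0,\rho]$. In this proof, $A$ denotes the increasing affine map with $A^p=L$. Its slope is $a=b^{1/p}$. We claim that
\begin{equation}\label{eq:claim}
A^q(0)\ge\rho .
\end{equation}

For $i\in\overline{0,q}$ and $j\ge0$, put $e_i:=A^{-i}(m_i)$ and $E_j(i):=A^{-i-j}(G_j(m_i))$. The inequalities $G_0(\ell)\ge\ell$, \eqref{eq:chain} and $G_p\le A^p$ become
\begin{equation}\label{eq:E}
E_0(i)\ge e_i,\qquad E_{j+1}(i)\ge E_j(i+1)\ \ (i<q),\qquad E_p(i)\le e_i .
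\end{equation}
In particular, $e_{i+p}\le e_i$ whenever $i+p\le q$. Suppose that \eqref{eq:claim} fails, which means that $e_q>e_0$. Write $q=kp+r$ with $k\ge1$ and $r\in\overline{1,p}$. Then $e_r\ge e_q>e_0$.

Call $j\in\overline{0,p}$ \emph{good} if $E_j(i)\ge e_i$ for all $i\in\overline{0,q-j}$. The index $0$ is good. Let $j<p$ be good, and let $j'\in\overline{1,p}$ be congruent to $j+r$ modulo $p$. We show that $j'$ is good, with strict inequalities. Note that both $r$ and $p-j$ lie in $\overline{0,q-j}$.

First consider $i=0$. If $j'=j+r$, then $E_{j'}(0)\ge E_j(r)$ by \eqref{eq:E}. If $j'=j+r-p$, then
\[
E_{j'}(0)\ge E_0(j')\ge e_{j'}\ge E_p(j')\ge E_j(r).
\]
In both cases, $E_{j'}(0)\ge E_j(r)\ge e_r>e_0$.

Next consider $i=q-j'$. This index equals $p-j$ plus a nonnegative multiple of $p$. Therefore
\[
e_{q-j'}\le e_{p-j}\le E_j(p-j)\le E_p(0)\le e_0<e_q\le E_0(q)\le E_{j'}(q-j').
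\]

Thus the concave function $G_{j'}-A^{j'}$ is positive at $m_0$ and at $m_{q-j'}$, and hence between them. That is, $E_{j'}(i)>e_i$ for all $i\in\overline{0,q-j'}$. Starting from $j=0$, at most $p$ such steps lead to $j'=p$. This contradicts the last inequality in \eqref{eq:E} and proves \eqref{eq:claim}.

Finally, let $z:=a^q$, so that $b=z^{p/q}$. By \eqref{eq:claim},
\[
G_p(v)=A^p(v)=vz^{p/q}+A^q(0)\,\frac{z^{p/q}-1}{z-1}\ge\Psi_z(v,p/q).
\]
If $z\ge1-\rho$, the right-hand side is at least $F(v,\rho,p/q)$. If $z<1-\rho$, then \eqref{eq:slope} gives $1-G_p(v)\le(1-v)(1-\rho)^{p/q}$, and we conclude by \eqref{eq:end}.
\end{proof}

\subsection{Proof of Part (b)}
Write $F=F(v,\rho,\lambda)$. By continuity in $\lambda$, we can choose $p,q\ge1$ with $p/q<\lambda$ and $F(v,\rho,p/q)>F-\varepsilon$.

The set of rules is a product of copies of $[0,1]$, so it is compact. The family $\mathcal G(v)$ does not depend on the rule. For each term $x$, the map $\nu\mapsto R_p^\nu(x)$ is a polynomial in finitely many coordinates. By Lemma~\ref{lem:analytic}, the open sets
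\[
\{\nu:R_p^\nu(x)>F-\varepsilon\},\qquad x\in\mathcal G(v),
\]
cover the set of rules. Choose terms $x_1,\dots,x_N\in\mathcal G(v)$ giving a finite subcover, and let $d$ be their maximal depth.

Given $H$, let $D:=\lfloor H/q\rfloor+1$. We build an MDP with the sink $\phi$ and one safe state for each distinct subterm of $x_1,\dots,x_N$, including these terms themselves. The state $o$ is absorbing. Hazards and lotteries are carried out in one step under both inputs. At $x\vee y$, one input leads to $x$ and the other to $y$. From $\mathsf Dx$, the system reaches $x$ deterministically in $D$ steps, through $D-1$ additional waiting states.

Induction on terms, using monotonicity of $V_{*,t}$ in $t$, gives
\[
V_{*,t}(x)\le W_{\lfloor t/D\rfloor}(x)\qquad\text{for all }t\ge0 .
\]
Since $\lfloor H/D\rfloor\le q-1$, admissibility yields $V_{*,H}\le\rho$ at every term, and $V_{*,H}(x_i)\le v$ for every $i$. At a waiting state leading to $x$, the value $V_{*,H}$ is at most $V_{*,H}(x)$. Hence the horizon rule holds.

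A stationary policy $\mu$ assigns a probability to each choice term of this MDP. Extend this assignment arbitrarily to a rule $\nu$. Some $x_i$ then has $R_p^\nu(x_i)>F-\varepsilon$. This number is the probability that, under $\mu$, the system started at $x_i$ reaches $\phi$ after at most $p$ delays. Such a run takes at most $pD+d$ steps. As $p/q<\lambda$ and $d$ does not depend on $H$, we have $pD+d\le\lfloor\lambda H\rfloor$ for all large $H$. Therefore $V^\mu_{\lfloor\lambda H\rfloor}(x_i)>F-\varepsilon$. \qed

\begin{thebibliography}{ZCZC22}

\bibitem[AFPS19]{AFP} G.~Ashkenazi-Golan, J.~Flesch, A.~Predtetchinski, and E.~Solan. Reachability and safety objectives in Markov decision processes on long but finite horizons. arXiv:1911.05578, 2019.

\bibitem[APLS08]{APLS} A.~Abate, M.~Prandini, J.~Lygeros, and S.~Sastry. Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems. \emph{Automatica}, 44, 2008.

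\bibitem[GG04]{GG} S.~Gaubert and J.~Gunawardena. The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Trans. Amer. Math. Soc.}, 356, 2004.

\bibitem[HBG25]{HBG} E.~Hamel-De le Court, F.~Belardinelli, and A.~W. Goodall. Probabilistic shielding for safe reinforcement learning. In \emph{AAAI}, 2025.

\bibitem[HMA+26]{HMA} L.~Heck, F.~Mac\'ak, R.~Andriushchenko, M.~\v{C}e\v{s}ka, and S.~Junges. Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888, 2026.

\bibitem[JKJ+20]{JKJ} N.~Jansen, B.~K\"onighofer, S.~Junges, A.~Serban, and R.~Bloem. Safe reinforcement learning using probabilistic shields. In \emph{CONCUR}, 2020.

\bibitem[JSZ21]{JSZ} P.~Jagtap, S.~Soudjani, and M.~Zamani. Formal synthesis of stochastic systems via control barrier certificates. \emph{IEEE Trans. Automat. Control}, 66, 2021.

\bibitem[KRP+20]{KRP} B.~K\"onighofer, J.~Rudolf, A.~Palmisano, M.~Tappler, and R.~Bloem. Online shielding for stochastic systems. arXiv:2012.09539, 2020.

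\bibitem[Kus67]{Kus} H.~J. Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem[LL23]{LL} L.~Laurenti and M.~Lahijanian. A unifying perspective for safety of stochastic systems: from barrier functions to finite abstractions. arXiv:2310.01802, 2023.

\bibitem[LWY21]{LWY} Y.~Li, R.~Wang, and L.~F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. In \emph{FOCS}, 2021.

\bibitem[MLL26]{MLL} R.~Mazouz, L.~Laurenti, and M.~Lahijanian. Time-varying reach-avoid control certificates for stochastic systems. arXiv:2603.25816, 2026.

\bibitem[Ohl23]{Ohl} P.~Ohlmann. Characterizing positionality in games of infinite duration over infinite graphs. \emph{TheoretiCS}, 2, 2023.

\bibitem[SDC21]{SDC} C.~Santoyo, M.~Dutreix, and S.~Coogan. A barrier function approach to finite-time stochastic system verification and control. \emph{Automatica}, 125, 2021.

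\bibitem[ZCZC22]{ZCZC} B.~Zhong, H.~Cao, M.~Zamani, and M.~Caccamo. Sandboxing (AI-based) unverified controllers in stochastic games: an abstraction-based approach with Safe-visor architecture. arXiv:2203.14924, 2022.

\bibitem[ZJD22]{ZJD} Z.~Zhang, X.~Ji, and S.~S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. In \emph{COLT}, 2022. arXiv:2203.12922.

\bibitem[ZLC+21]{ZLC} B.~Zhong, A.~Lavaei, H.~Cao, M.~Zamani, and M.~Caccamo. Safe-visor architecture for sandboxing (AI-based) unverified controllers in stochastic cyber-physical systems. arXiv:2102.05490, 2021.

\bibitem[ZZC21]{ZZC} B.~Zhong, M.~Zamani, and M.~Caccamo. Sandboxing controllers for stochastic cyber-physical systems. arXiv:2109.11264, 2021.

\end{thebibliography}

\end{document}
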